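# Contracting Discrete-Time Systems with No Pathwise Stable Reverse-Time Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta, Anderson and Mudumbai asked whether a reverse-time model inherits the forgetting of its forward model. We study pathwise forgetting for stationary systems and show that it can fail for every reverse model at once. The example is a real analytic contraction on $\mathbb R^3$ with additive scalar Gaussian noise and a smooth positive stationary density. It has a nonreal pole $\lambda$ and a nonlinearity of size $N^{-1/2}$, and it mixes exponentially in both time directions. For fixed $|\lambda|<1/2$ and all large $N$, no reverse model makes two independently started trajectories converge under a common noise, even if it is discontinuous, time-varying or has memory. The threshold is sharp: for fixed $1/2<|\lambda|<1$ and all large $N$, some measurable reverse model does. We also show that triangular systems with positive noise and state densities, including controllable linear ones, have measurable bijective reverse models that forget.

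## I. Introduction

A reverse-time diffusion regenerates the sample paths of a stochastic system from its terminal state and a white noise running backward. Anderson [2] constructed such models for stochastic differential equations, and they now underlie diffusion-based generative AI. Dasgupta, Anderson and Mudumbai [1] constructed them directly in discrete time. For a class of systems that includes
$$x_{k+1}=f(x_k)+Gu_k, \tag{1}$$
under invertibility and positivity assumptions, they obtain a family of reverse models
$$x_k=a_{k+1}(x_{k+1},v_{k+1}),\qquad v_{k+1}=h_{k+1}(x_{k+1},u_k). \tag{2}$$
Their conclusion asks whether forgetting passes from the forward model to the reverse one.

For a stationary system, forgetting in distribution passes over at once; see (5). The substantial question is pathwise: do two reverse trajectories driven by the same noise approach each other? If they do, an error in the terminal state fades and the reverse noise alone encodes the path.

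For a stable controllable linear Gaussian system with state matrix $F$ and covariance $\Sigma$, the reverse model of [3] has state matrix $\Sigma F^\top\Sigma^{-1}$, and so is stable. One might expect that the freedom in choosing (2) always permits a stable choice. *We show that it does not.*

Let $x_k=(t_k,z_k)\in\mathbb R\times\mathbb C$ obey
$$t_{k+1}=rt_k+\sigma u_k,\qquad z_{k+1}=\lambda z_k+c(t_k). \tag{3}$$
Here $u_k\sim N(0,1)$ is white, $0<r<1$, $\sigma^2=1-r^2$, and $\lambda$ is nonreal with $|\lambda|<1$. Take $c$ to be
$$c_N(t)=t+\frac1{\sqrt N}\left(\frac{1+it}{1-it}\right)^N. \tag{4}$$
The drift is a contraction in a suitable norm and is uniformly within $N^{-1/2}$ of a linear map. The system meets the standing assumptions of [1]. Our main result, Theorem 4, says that for fixed $r,\lambda$ and all large $N$, *no reverse model forgets if $|\lambda|<1/2$, while some reverse model forgets if $|\lambda|>1/2$.* In the first case the past of the state process is generated by white noise, but its future is not generated by any independent sequence.

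The reason is that a reverse model acts as a feedback controller for the inverse dynamics. A backward step multiplies an error in $z$ by $1/\lambda$. By adjusting $t_k$, the model can cancel the component of a small error along $c'(t_k)$, but not the normal component. If the direction of $c'(t_k)$ cannot be predicted from $x_{k+1}$, this shrinks the error by a factor whose geometric mean is $1/2$. Such limits on control through a random actuator go back to the uncertainty threshold principle [13]; see also [14]. The work here is to show that a forward contraction can produce this unpredictability, and that large or discontinuous corrections do not overcome it.

The problem is an instance of Wiener's question [4] of when a process is a one-sided function of independent innovations. Positive results, under one-step density or minorization conditions, appear in [5], [6], [10]. The general obstruction is Vershik's nonstandardness, whose coupling formulation [7] we use. Examples include split-word processes, the $T,T^{-1}$ process [8], and Tsirelson's time-inhomogeneous chains on growing finite sets [9]. Tsirelson's chains, like ours, exploit transition laws whose supports barely overlap. Doukhan and Truquet [11] give uniformly ergodic autoregressions that do not synchronize under their *given* innovations, and Lu [12] studies stable reversal of deterministic dynamics.

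There is also the classical example $x_{k+1}=(x_k+u_k)/2$ with binary $u_k$. Its reversal is deterministic, so it does not forget even in total variation, and it violates the assumptions of [1]. We know of no earlier smooth, exponentially mixing (in total variation) contraction for which all reverse models fail.

Section II formulates the problem. Section III treats triangular systems. Section IV attaches two exponents to (3). Section V shows that no reverse model forgets when the lower exponent is positive, and Section VI constructs one that does when the upper exponent is negative. Section VII evaluates both exponents for (4), using estimates proved in the Appendix. Section VIII concludes.

## II. Problem Statement and Preliminaries

Throughout, $(x_k)_{k\in\mathbb Z}$ is a stationary solution of (1). The $u_k$ are i.i.d., and $u_k$ is independent of $(x_i)_{i\le k}$. Let $\pi$ be the law of $x_k$, let $P$ be the forward transition kernel, and let $Q(x,\cdot)$ be the law of $x_k$ given $x_{k+1}=x$. Constants $C$ may change from line to line.

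In total variation,
$$\int\|Q^k(x,\cdot)-\pi\|\,\pi(dx)=\int\|P^k(x,\cdot)-\pi\|\,\pi(dx), \tag{5}$$
since both sides equal the distance between the law of $(x_0,x_k)$ and $\pi\otimes\pi$.

We count time backward, writing $X_j$ for the state $j$ steps before the terminal time. A *reverse model* is a recursion
$$X_{j+1}=a_j(X_j,V_{j+1}),$$
where the $a_j$ are measurable, the $V_j$ are independent with values in arbitrary spaces, and $a_j(x,V_{j+1})$ has law $Q(x,\cdot)$ for $\pi$-almost every $x$. Every reverse diffusion in the sense of [1] is a reverse model.

The model is *bijective* if $V_{j+1}$ is almost surely a function of $(X_j,X_{j+1})$. When $f$ is invertible and $G$ has full column rank, this function gives the noise formula in (2). The map $(x_k,u_k)\mapsto(x_{k+1},v_{k+1})$ is then a bijection up to null sets.

**Problem Statement:** Run a reverse model twice with the same noise, from states $X_0,\tilde X_0$ of law $\pi$ that are independent of each other and of the noise. The model *forgets* if $X_j-\tilde X_j\to0$ in probability. Decide whether some reverse model forgets.

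To rule out all models together, we use a wider class. A *co-adapted pair* is a finite or infinite sequence $(X_j,\tilde X_j)$ adapted to a filtration $(\mathcal H_j)$, such that:

- $X_0$ and $\tilde X_0$ each have law $\pi$;
- given $\mathcal H_j$, the laws of $X_{j+1}$ and $\tilde X_{j+1}$ are $Q(X_j,\cdot)$ and $Q(\tilde X_j,\cdot)$.

Two runs of a reverse model form such a pair. This remains true for *models with memory*, in which $a_j$ also depends on earlier states and noises, provided the law of $X_{j+1}$ given these is still $Q(X_j,\cdot)$.

Say that a sequence $(v_i)$ *generates the future* if $\sigma(x_i:i\ge k)=\sigma(v_i:i>k)$, up to null sets, for all $k\ge0$. The following is the easy direction of the criterion in [7].

**Lemma 1.** Suppose an independent sequence generates the future. Then for each $\epsilon>0$ there are a co-adapted pair with independent $X_0,\tilde X_0$ and an index $K$ such that $\Pr(|X_K-\tilde X_K|>\epsilon)<\epsilon$.

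*Proof.* Write $x_k$ as a function of $v_{k+1},v_{k+2},\dots$. Obtain $\tilde x_k$ by replacing $(v_i)_{i>K}$ with an independent copy. Put $X_j=x_{K-j}$ and $\tilde X_j=\tilde x_{K-j}$, and let $\mathcal H_j$ be generated by the copy and by $(v_i)_{i>K-j}$.

The law of $X_{j+1}$ given $\mathcal H_j$ is its law given $(x_i)_{i\ge K-j}$, namely $Q(X_j,\cdot)$. The second sequence is symmetric. Finally, $x_0$ is a limit in probability of functions of $v_1,\dots,v_K$, so $x_0-\tilde x_0\to0$ in probability as $K\to\infty$. ∎

## III. Triangular Systems

Call (1) *triangular* if, in blocks $x=(x^1,\dots,x^L)$, it reads
$$x^1_{k+1}=f_1(x_k)+u_k,\qquad x^i_{k+1}=f_i(x^{i-1}_k,\dots,x^L_k),\quad 2\le i\le L.$$
We require that all $f_i$ be $C^1$ and that, for $i\ge2$, $f_i$ be a surjective submersion in its first argument whenever the others are fixed. Every controllable linear system with $G$ of full column rank has this form in staircase coordinates. Noise entering all coordinates is the case $L=1$.

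In this section the system is triangular, and $u_k$ and $x_k$ have positive densities. We first apply a minorization argument, in the spirit of [6], [10], one block at a time.

**Lemma 2.** There is a time-invariant reverse model $a^*$ with the following property. For any time-invariant reverse model $a$ and any $0<\epsilon<1$, the model that at each step uses $a^*$ with probability $\epsilon$, and $a$ otherwise, forgets.

*Proof.* Let $y_i(x)=(x^i,\dots,x^L)$, with $y_{L+1}$ constant. Fix $2\le i\le L+1$ and put $Y=y_{i-1}(x_k)$. Then $y_i(x_{k+1})$ is a function of $Y$.

Given $Y$, the remaining blocks $(x^1_{k+1},\dots,x^{i-1}_{k+1})$ are the image of $(u_k,x^1_k,\dots,x^{i-2}_k)$ under a triangular surjective submersion. Their conditional law is therefore equivalent to Lebesgue measure. By Bayes' rule, the law of $Y$ given $x_{k+1}=x$ is
$$w_i(x,y)\,\nu_i(y_i(x),dy),\qquad w_i>0,$$
where $\nu_i$ is the law of $Y$ given $y_i(x_{k+1})$.

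Define *rule $i$* for sampling $Q(x,\cdot)$ as follows.

1. Draw a proposal $y$ from $\nu_i(y_i(x),\cdot)$, as a function of $y_i(x)$ and the noise.
2. Accept it as $Y$ if an independent uniform variable $U$ is at most $w_i(x,y)$. Otherwise draw $Y$ from the normalization of $(w_i-1)^+\nu_i$.
3. Draw the other coordinates from their conditional law given $x$ and $Y$.

Let $a^*$ choose one of the $L$ rules uniformly at random. Two states with the same $y_i$ that both accept under rule $i$ move to states with the same $y_{i-1}$. Hence two trajectories merge if the rules $L+1,L,\dots,2$ occur in succession and all their proposals are accepted.

Apply these rules to a state of law $\pi$, forcing every acceptance, and let $w_*$ be the least of the $L$ values $w_i$ encountered. Forced acceptance keeps the state law absolutely continuous with respect to $\pi$, so $w_*>0$ almost surely.

In a block of $L$ steps of the mixed model, the rules occur in this order with all $U\le\eta$ with probability $(\epsilon\eta/L)^L$. This event is independent of the starting states and of the other draws. If $\alpha_n$ is the probability of not having merged after $n$ blocks, then
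$$\alpha_{n+1}\le\alpha_n-(\epsilon\eta/L)^L\big(\alpha_n-2\Pr(w_*<\eta)\big).$$
Thus $\lim\alpha_n\le2\Pr(w_*<\eta)$ for every $\eta\in(0,1)$, and the limit is zero. ∎

These models use redundant noise. A category argument of the classical kind [17] removes the redundancy.

**Theorem 1.** A stationary triangular system whose noise and state have positive densities has a measurable, time-invariant, bijective reverse model that forgets.

*Proof.* Let $X\sim\pi$, and let $V$ be uniform on $[0,1]$ and independent of $X$. Let $\mathcal M$ be the set of time-invariant reverse models $a(X,V)$, with convergence in probability. It is a closed subset of a complete metric space.

We use one consequence of Lusin's theorem. If $\xi_n\to\xi$ in probability and all have the same law, then $g(\xi_n)\to g(\xi)$ in probability for every measurable $g$. By induction, $X_j$ depends continuously on $a\in\mathcal M$.

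*Models that forget form a dense $G_\delta$.* With $\arctan$ taken coordinatewise, put
$$d_j(a)=E|\arctan X_j-\arctan\tilde X_j|^2 .$$
This is twice the mean conditional variance of $\arctan X_j$ given $V_1,\dots,V_j$, so by stationarity it is nonincreasing in $j$. Forgetting is therefore the $G_\delta$ condition $\inf_jd_j(a)=0$.

For density, realize the mixture of Lemma 2 by using $a(x,v/(1-\epsilon))$ when $v\le1-\epsilon$, and running $a^*$ on the rescaled remainder otherwise. This model tends to $a$ as $\epsilon\to0$.

*Bijective models form a dense $G_\delta$.* Bijectivity means that $\inf_gE|V-g(X,a(X,V))|=0$, the infimum being over bounded continuous $g$. This is a $G_\delta$ condition.

The case $i=2$ in Lemma 2 shows that $Q(x,\cdot)$ is equivalent to a conditional law of $\pi$ on a fiber of the submersion $(f_2,\dots,f_L)$. The fibers have positive dimension, so $Q(x,\cdot)$ has no atoms. A Borel embedding of the state space in $\mathbb R$, followed by conditional quantiles, thus gives a bijective model $b$.

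Any $a\in\mathcal M$ can be written $b(x,\tau(x,v))$, with $\tau(x,\cdot)$ preserving Lebesgue measure. Let $E_l(x)=\{v:l/M\le\tau(x,v)<(l+1)/M\}$, and define
$$\tau_M(x,v)=l/M+\big|E_l(x)\cap[0,v]\big|\qquad(v\in E_l(x)).$$
Then $\tau_M(x,\cdot)$ is a measure-preserving bijection up to null sets, and $|\tau_M-\tau|\le1/M$. The bijective models $b(x,\tau_M(x,v))$ converge to $a$.

By Baire's theorem the two sets intersect. ∎

## IV. Two Reverse Exponents

We now turn to (3), with $r,\sigma,\lambda$ and $u_k$ as specified there. Write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

**Assumption 1.**

1. The function $c(t)-t$ is rational and bounded on $\mathbb R$, and the curve $\Gamma=c(\mathbb R)$ is not contained in a line.
2. The stationary law has a $C^1$ density $p$, with $p$ and $\nabla p$ bounded.

By the first part, $c'$ and $c''$ are bounded and $\Gamma$ is closed. The stationary solution has $z_k=\sum_{i\ge1}\lambda^{i-1}c(t_{k-i})$. It is a function of the past noise, and hence is ergodic.

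Let $\varphi$ be the $N(0,\sigma^2)$ density. For $x=(s,z)$, the joint density of $(t_k,x_{k+1})$ is
$$\rho(t,x)=|\lambda|^{-2}\,p\Big(t,\frac{z-c(t)}\lambda\Big)\,\varphi(s-rt). \tag{6}$$
By continuity, $p(x)=\int\rho(t,x)\,dt$ for every $x$.

### A. The backward kernel

**Lemma 3.** Under Assumption 1:

(i) The drift of (3) is a real analytic diffeomorphism and a contraction in a suitable norm.

(ii) The map $\Psi(t_1,t_2)=c(t_1)+\lambda c(t_2)$ is onto $\mathbb C$. It carries laws equivalent to Lebesgue measure to laws of the same kind.

(iii) The density $p$ is everywhere positive.

(iv) Both sides of (5) decay exponentially.

*Proof.* (i) The inverse is obtained by solving for $t$ and then for $z$. In the norm $M|t|+|z|$, the Lipschitz constant is at most $\max(|\lambda|,\,r+\sup|c'|/M)$. This is less than one for large $M$.

(ii) Since $\lambda$ is nonreal, $\Psi$ is a bounded perturbation of a linear isomorphism. It is onto by Brouwer's theorem. Its analytic Jacobian is then not identically zero, by Sard's theorem, and so is nonzero almost everywhere. Thus preimages, as well as images, of null sets are null. Together with surjectivity this proves the claim.

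(iii) Three backward steps from $(s,z)$, through the values $t_1,t_2,t_3$, end at
$$\Big(t_3,\ \lambda^{-3}\big[z-\Psi(t_1,t_2)-\lambda^2c(t_3)\big]\Big). \tag{7}$$
If $p(s,z)=0$, three applications of (6) show that $p$ vanishes at every point (7). By (ii) it vanishes everywhere, which is impossible.

(iv) Three forward steps from $(t_0,z)$ end at $(t_3,\ \lambda^3z+\lambda^2c(t_0)+\Psi(t_2,t_1))$. By (ii), $P^3(x,\cdot)$ is equivalent to Lebesgue measure. It is continuous in $x$ in total variation, because translations are continuous in $L^1$. The chain is therefore irreducible and aperiodic, and compact sets are petite [15, Ch. 6].

For such a chain, the geometric drift condition supplied by (i) implies $\|P^k(x,\cdot)-\pi\|\le C(1+|x|)\vartheta^k$ for some $\vartheta<1$ [15, Ch. 16]. Integrate this bound against $\pi$. ∎

Thus $Q(x,\cdot)$ draws $t$ from the density $q(t|x)=\rho(t,x)/p(x)$ and moves to $(t,(z-c(t))/\lambda)$. Put
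$$w(x)=2+\frac1{p(x)}+\int|t|\,q(t|x)\,dt.$$
Then
$$q(t|x)\le Cw(x),\qquad\int_{|t|>L}q(t|x)\,dt\le\frac{w(x)}L,\qquad\pi(w>R)\le CR^{-1/4}. \tag{8}$$
For the last bound, use Markov's inequality together with $\pi(p<1/R)\le CL^3/R+E|x_0|/L$ at $L=R^{1/4}$. The constants depend only on $r$, $\lambda$ and upper bounds for $\sup p$ and $E|x_0|$.

We will also use an elementary fact. For a random variable $Y\ge0$ and constants $B\ge2$, $b>0$,
$$\Pr(Y>y)\le Be^{-by}\ \text{ for all }y\ge0\quad\Longrightarrow\quad(EY^2)^{1/2}\le C_b\log B. \tag{9}$$

### B. The largest possible correction

Suppose two states have $z$-coordinates differing by $\delta\ne0$, and step backward through $t$ and $\tilde t$. The new difference is $(\delta-c(t)+c(\tilde t))/\lambda$. *Whatever $\tilde t$ is*, its modulus is at least $|\delta|e^{-\ell(t,\delta)}/|\lambda|$, where
$$\ell(t,\delta)=\log\frac{|\delta|}{\operatorname{dist}(c(t)-\delta,\Gamma)}\in[0,\infty]. \tag{10}$$

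For $|e|=1$, let $S(t,e)=|\langle ie,c'(t)\rangle|/|c'(t)|$. This is the absolute sine of the angle between $e$ and the tangent. Set $S=1$ where $c'=0$, and define
$$\Phi(x,e)=\int\log S(t,e)\,q(t|x)\,dt.$$

**Lemma 4.** Under Assumption 1, for all $x$ and all $\delta\ne0$,
$$\Big(\int\ell(t,\delta)^2q(t|x)\,dt\Big)^{1/2}\le C\log w(x)+C\log(2+|\delta|). \tag{11}$$
For each $x$, the function $\Phi(x,\cdot)$ is continuous, and
$$\int\ell(t,\delta)q(t|x)\,dt+\Phi(x,\delta/|\delta|)\to0\quad\text{as }\delta\to0. \tag{12}$$

*Proof.* The real and imaginary parts of $c$ are rational, so some nonzero real polynomial $\Pi$ on the plane vanishes on $\Gamma$. Choose one of least degree $d$. No directional derivative of $\Pi$ is the zero polynomial, since otherwise the connected set $\Gamma$ would lie in a line. Hence $|\delta|\le C\|\partial_\delta\Pi\|$, where $\|\cdot\|$ is the sum of the moduli of the coefficients.

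Let $\mathcal T=\exp(-\partial_\delta)$ be translation by $\delta$ on polynomials of degree at most $d$. Put $R_\delta=(\mathcal T-I)\Pi$, which has degree less than $d$. We have
$$-\partial_\delta=\sum_{j=1}^d\frac{(-1)^{j-1}}j(\mathcal T-I)^j,\qquad\|\mathcal T-I\|\le C(1+|\delta|)^d.$$
Therefore
$$|\delta|\le C(1+|\delta|)^{d^2}\|R_\delta\|. \tag{13}$$

Write $R_\delta(c(t))=H_\delta(t)/D(t)$, where $D$ is a fixed positive polynomial and $H_\delta$ is a polynomial of degree at most a fixed $M$. By minimality of $d$, the linear map $R\mapsto D\cdot(R\circ c)$ is injective on polynomials of degree less than $d$. So $\|R_\delta\|\le C\|H_\delta\|$.

Let $\zeta_l$ be the roots of $H_\delta$. Then
$$\frac{|H_\delta(t)|}{\|H_\delta\|}\ge\prod_l\frac{|t-\zeta_l|}{1+|\zeta_l|}\ge(2+|t|)^{-M}\prod_l\min(1,|t-\operatorname{Re}\zeta_l|).$$
On the other hand, $R_\delta(c(t))=\Pi(c(t)-\delta)$. Comparing with the nearest point of $\Gamma$ gives
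$$|R_\delta(c(t))|\le C(1+|t|+|\delta|)^d\operatorname{dist}(c(t)-\delta,\Gamma).$$
Combining these inequalities with (13),
$$\ell(t,\delta)\le C\log(2+|t|)+C\log(2+|\delta|)+\sum_l\log^+\frac1{|t-\operatorname{Re}\zeta_l|}.$$
Now (8) and (9) give (11).

By minimality, $\nabla\Pi$ does not vanish identically on $\Gamma$. So $\nabla\Pi(c(t))\ne0$ and $c'(t)\ne0$ for all but finitely many $t$. Near such a point $c(t)$, the zero set of $\Pi$ is a single smooth arc with tangent $c'(t)$, and $\Gamma$ coincides with it.

Consequently, if $\delta_n\to0$ and $\delta_n/|\delta_n|\to e$, then $\ell(t,\delta_n)\to-\log S(t,e)$ for almost every $t$. By (11) the integrals converge to $-\Phi(x,e)$. Convergence along every such sequence implies both the continuity of $\Phi(x,\cdot)$ and (12). ∎

In particular $|\Phi|\le C\log w$. We may thus define the finite *reverse exponents*
$$\Lambda_-=\log\frac1{|\lambda|}+E\min_{|e|=1}\Phi(x_0,e),\qquad\Lambda_+=\log\frac1{|\lambda|}+E\max_{|e|=1}\Phi(x_0,e).$$

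## V. When No Reverse Model Forgets

**Theorem 2.** Consider (3) under Assumption 1, and suppose $\Lambda_->0$. There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that:

(A) Every co-adapted pair with independent $X_0,\tilde X_0$ obeys
$$\Pr(|X_j-\tilde X_j|\le\eta)\le\omega(\eta)\qquad\text{for all }j\ge0,\ \eta>0.$$

(B) Every infinite co-adapted pair whose initial $z$-coordinates differ almost surely, however slightly, obeys the same bound in the limit superior as $j\to\infty$.

Consequently no reverse model, with or without memory, forgets, and no independent sequence generates the future.

*Proof.* Let $T_j$ be the $t$-coordinate of $X_j$, let $\Delta_j$ be the difference of the $z$-coordinates, and put $W_j=-\log|\Delta_j|$. By (10),
$$W_{j+1}-W_j\le Y_{j+1}:=\log|\lambda|+\ell(T_{j+1},\Delta_j).$$
Given $\mathcal H_j$, the density of $T_{j+1}$ is $q(\cdot|X_j)$. Both $X_j$ and $\tilde X_j$ have law $\pi$. So (8) and (11) show, inductively, that $\Delta_j\ne0$ almost surely and $EY_j^2\le C$. The constant depends neither on $j$ nor on the pair.

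For $0<\eta_0<1$, put
$$\mu(x)=\log|\lambda|+\sup_{0<|\delta|<\eta_0}\int\ell(t,\delta)q(t|x)\,dt.$$
The integral is lower semicontinuous in $\delta$, so $\mu$ is measurable. By Lemma 4 and dominated convergence, $E\mu(x_0)\to-\Lambda_-$ as $\eta_0\to0$. Fix $\eta_0$ and $\gamma>0$ with $E\mu(x_0)=-4\gamma$.

Let $A=-\log\eta_0$ and $M_{j+1}=Y_{j+1}-E[Y_{j+1}|\mathcal H_j]$. Then
$$W_{j+1}-W_j\le\mu(X_j)+M_{j+1}\qquad\text{whenever }W_j>A. \tag{14}$$

We look back from a fixed time $j$, as in Loynes' argument for queues [16]. Define
$$B_1=\max_{0\le n\le j}\sum_{l=j-n}^{j-1}\big(\mu(X_l)+3\gamma\big),\qquad B_2=\max_{0\le n\le j}\sum_{l=j-n}^{j-1}(M_{l+1}-\gamma),$$
$$B_3=\max_{0\le n<j}(Y_{j-n}-\gamma n)^+.$$
Suppose $W_j>A$. If the last earlier index at which $W\le A$ is $j-n-1$, then (14) applies to the last $n$ steps, and
$$W_j\le A+Y_{j-n}+B_1+B_2-2\gamma n.$$
If there is no such index, (14) applies to all $j$ steps. In every case,
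$$W_j\le\max(A+B_3,\ W_0-2\gamma j)+B_1+B_2. \tag{15}$$

It remains to bound the tails of $B_1,B_2,B_3$, uniformly in $j$ and in the pair.

The sequence $X_{j-1},\dots,X_0$ has the law of $x_0,\dots,x_{j-1}$. Hence $B_1$ is stochastically dominated by $\sup_n\sum_{l=0}^{n-1}(\mu(x_l)+3\gamma)$. This is finite almost surely by the ergodic theorem.

For $2^m\le n<2^{m+1}$, the sum of the last $n$ martingale differences is the difference of two values of a martingale with at most $2^{m+1}$ steps. Kolmogorov's inequality gives, for $y\ge1$,
$$\Pr(B_2>y)\le\sum_{m\ge0}\frac{C2^m}{(y+\gamma2^m)^2}\le\frac Cy.$$
Chebyshev's inequality gives $\Pr(B_3>y)\le\sum_nC(y+\gamma n)^{-2}\le C/y$.

In case (A), $W_0$ is finite with a fixed law. In case (B), $W_0-2\gamma j\to-\infty$ almost surely. So (15) proves both claims. The final sentence follows from (A) and Lemma 1. ∎

## VI. Construction of a Reverse Model That Forgets

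We use a global coupling due to Ceillier and Leuridan [10, Prop. 1.3]. From one Poisson process it measurably produces a sample of every probability density on $\mathbb R$. The samples for densities $g$ and $\tilde g$ differ with probability at most $\|g-\tilde g\|_{L^1}$.

**Theorem 3.** Consider (3) under Assumption 1, and suppose $\Lambda_+<0$. Then there is a measurable time-invariant reverse model for which the two runs in the Problem Statement obey $X_j-\tilde X_j\to0$ almost surely.

*Proof.* Let $\beta:\mathbb R\to[0,1]$ be smooth, compactly supported and zero near the zeros of $c'$. For $\epsilon>0$ put
$$\kappa(t)=\frac{\beta(t)c'(t)}{|c'(t)|^2},\qquad J(t,e)=\log\frac{S(t,e)+1-\beta(t)+\epsilon}{|\lambda|},$$
and let $\mu(x)=\max_e\int J(t,e)q(t|x)\,dt$. The function $J$ is bounded. As $\beta\uparrow1$ almost everywhere and $\epsilon\downarrow0$, Dini's theorem and monotone convergence give $E\mu(x_0)\downarrow\Lambda_+$. Fix $\beta$, $\epsilon$ and $\gamma>0$ with $E\mu(x_0)=-4\gamma$.

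*The model.* The noise at each step consists of a uniformly translated cubic grid of mesh $h$ in $\mathbb R^3$, and an independent Poisson process for each cell. Suppose $x=(s,z)$ lies in a cell whose center has $z$-coordinate $z_c$. For small $h$,
$$\tau_x(t)=t-\langle\kappa(t),z-z_c\rangle$$
is a diffeomorphism of $\mathbb R$.

Use the cell's Poisson process to draw a *label* from the image of $q(\cdot|x)$ under $\tau_x$. Let $t$ be the preimage of the label, and move to $(t,(z-c(t))/\lambda)$. The new state has law $Q(x,\cdot)$.

*One step.* Say that $x$ and $\tilde x$ *match* if they have the same cell and the same label. With $\delta=z-\tilde z$, a match gives
$$t-\tilde t=\langle\kappa(t),\delta\rangle+\langle\kappa(t)-\kappa(\tilde t),\tilde z-z_c\rangle.$$
So $|t-\tilde t|\le C|\delta|$, and the new difference $\delta_+$ satisfies
$$\lambda\delta_+=\delta-c'(t)\langle\kappa(t),\delta\rangle+O(h|\delta|),$$
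with constants independent of $h$. The subtracted term is $\beta(t)$ times the tangential component of $\delta$. We can therefore fix $h$ so small that every match gives
$$|t-\tilde t|\le C|\delta|,\qquad|\delta_+|\le|\delta|\,e^{J(t,\delta/|\delta|)}. \tag{16}$$
When $\delta=0$, read $\delta/|\delta|$ as $1$.

By (6), $|\rho|+|\nabla\rho|\le C(\varphi+|\varphi'|)(s-rt)$. Hence the image of $\rho(\cdot,x)$ under $\tau_x$ is Lipschitz in $x$, in the $L^1$ norm, uniformly over cells. Normalizing this density costs a factor of at most $2/p(x)$. Adding the probability that the grid separates the states, we get
$$\Pr(x\text{ and }\tilde x\text{ do not match})\le Cw(x)|x-\tilde x|. \tag{17}$$

*Nearby states.* Use $T_j,\Delta_j,\mathcal H_j$ as before, and let $M_{j+1}$ be $J(T_{j+1},\Delta_j/|\Delta_j|)$ minus its conditional mean given $\mathcal H_j$. Consider the bounds
$$\sum_{j<n}\mu(X_j)\le y-3\gamma n,\qquad\log w(X_n)\le y+\gamma n,\qquad\sum_{j<n}M_{j+1}\le y+\gamma n. \tag{18}$$
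For $X_0\sim\pi$, the first two hold for all $n$ with probability tending to one as $y\to\infty$. This follows from the ergodic theorem and (8). For the third, Azuma's inequality gives the same conclusion uniformly in the starting pair.

Given $\alpha\in(0,1)$, we can thus choose $y$ and a set $K$ with $\pi(K)>1-\alpha$ so that the following holds. From any pair $(x,\tilde x)$ with $x\in K$, all the bounds (18) hold with probability at least $3/4$.

If they hold through time $n$ and the first $n$ steps match, then (16) gives
$$|X_n-\tilde X_n|\le C|x-\tilde x|e^{2y-2\gamma n}.$$
By (17), the next step then fails to match with probability at most $C|x-\tilde x|e^{3y-\gamma n}$. These probabilities sum to at most $1/4$ when $|x-\tilde x|$ is less than some $\eta>0$.

Let $\Theta(x,\tilde x)$ be the probability that $X_j-\tilde X_j\to0$ from the pair $(x,\tilde x)$. We have shown that $\Theta\ge1/2$ on
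$$\mathcal D=\{(x,\tilde x):x\in K,\ |x-\tilde x|<\eta\},$$
a set of positive Lebesgue measure.

*Distant states.* States in different cells move independently. So the kernel of the pair dominates
$$\min(1,|x-\tilde x|_\infty/h)\;Q(x,\cdot)\otimes Q(\tilde x,\cdot).$$
Iterate this kernel three times from $x\ne\tilde x$. The six values of $t$ have a density that is positive almost everywhere and $L^1$-continuous in $(x,\tilde x)$. By (7) and Lemma 3(ii), the resulting measure on pairs is equivalent to Lebesgue measure and continuous in total variation. Its mass on $\mathcal D$ is therefore bounded below on each compact set $\{|x|,|\tilde x|\le R,\ |x-\tilde x|\ge\eta\}$.

It follows that $\Theta$ is bounded away from zero on $\{x\in K,\ |x|,|\tilde x|\le R\}$. For large $R$, the pair lies in this set at each time with probability at least $1-3\alpha$. It therefore visits the set infinitely often with at least that probability.

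By Lévy's zero–one law, $\Theta(X_j,\tilde X_j)$ tends to the indicator of the event $X_j-\tilde X_j\to0$. This event thus has probability at least $1-3\alpha$, and $\alpha$ is arbitrary. ∎

## VII. A Nearly Linear Gaussian Example

We now take $c=c_N$ from (4). With $\theta(t)=2\arctan t$,
$$c_N(t)=t+N^{-1/2}e^{iN\theta(t)},\qquad c_N'(t)=1+i\sqrt N\,\theta'(t)e^{iN\theta(t)}. \tag{19}$$
The perturbation barely moves the curve, but it makes the tangent spin. The subscript $\infty$ refers to the linear system $c(t)=t$. The next lemma is proved in the Appendix.

**Lemma 5.** (i) For all $N$, all $L\ge1$, $0<\eta\le1$ and $|e|=1$, the set $\{|t|\le L:S(t,e)\le\eta\}$ has length at most $52L^4\sqrt\eta$.

(ii) The stationary law has a $C^\infty$ density $p_N$. It and each of its derivatives are bounded uniformly in $N$, and $p_N$ converges uniformly to the Gaussian density $p_\infty$.

The curve is not contained in a line, because $\operatorname{Re}c_N$ is unbounded while $\operatorname{Im}c_N$ is bounded and nonconstant. So Assumption 1 holds for every $N$, and the constants in (8) do not depend on $N$.

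**Lemma 6.** As $N\to\infty$, both $\Lambda_-$ and $\Lambda_+$ tend to $\log\dfrac1{2|\lambda|}$.

*Proof.* Apply (8) and Lemma 5(i) with $L=\eta^{-1/10}$. Uniformly in $N$ and $e$,
$$\int_{\{S(t,e)\le\eta\}}q_N(t|x)\,dt\le Cw_N(x)\,\eta^{1/10}. \tag{20}$$

Fix $x$. By (6), Lemma 5(ii) and dominated convergence, $q_N(\cdot|x)\to q_\infty(\cdot|x)$ in $L^1$, and $w_N(x)$ stays bounded. By (20), replacing $S$ with $\max(S,\epsilon)$ changes $\Phi_N(x,e)$ by at most $Cw_N(x)\epsilon^{1/10}$.

By (19), $S(t,e)-|\cos(N\theta(t)-\arg e)|\to0$, uniformly in $e$ and for $t$ in compact sets. Up to an error tending to zero, the truncated integral is therefore
$$\int\log\max\big(|\cos(N\theta(t)-\arg e)|,\epsilon\big)\,q_\infty(t|x)\,dt.$$
Approximate the continuous periodic factor uniformly by trigonometric polynomials, and apply the Riemann–Lebesgue lemma in the variable $\theta$. The integral tends, uniformly in $e$, to the mean of that factor over a period. As $\epsilon\to0$, this mean tends to
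$$\frac1{2\pi}\int_0^{2\pi}\log|\cos y|\,dy=-\log2.$$
Hence $\max_e|\Phi_N(x,e)+\log2|\to0$ for every $x$.

By (20), (9) and (8), these maxima are bounded in $L^2(p_N\,dx)$, uniformly in $N$. Also $p_N\to p_\infty$ in $L^1$, by Scheffé's lemma. Their expectations therefore tend to zero. ∎

We can now state the main result.

**Theorem 4.** Fix $0<r<1$ and a nonreal $\lambda$ with $|\lambda|<1$. Consider the stationary system (3), (4).

(A) For every $N$, the drift is a real analytic diffeomorphism and a contraction in a suitable norm. The state has a smooth positive density, and both sides of (5) decay exponentially. Moreover $\sigma(x_i:i\le k)=\sigma(u_i:i<k)$.

(B) If $|\lambda|<1/2$, then for all sufficiently large $N$ the conclusions of Theorem 2 hold. In particular no reverse model forgets, even with memory, and no independent sequence generates the future.

(C) If $|\lambda|>1/2$, then for all sufficiently large $N$ some measurable time-invariant reverse model forgets, with almost sure convergence.

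*Proof.* In (A), the equality of $\sigma$-fields holds because $x_k$ is a function of the past noise and $u_k=(t_{k+1}-rt_k)/\sigma$. The rest of (A) is Lemmas 3 and 5. By Lemma 6, for large $N$ we have $\Lambda_->0$ in case (B) and $\Lambda_+<0$ in case (C). Apply Theorems 2 and 3. ∎

By (A), the pair $(x_{k+1},u_k)$ determines $x_k$ smoothly and has a positive density, and $(x_k,x_{k+1})$ determines $u_k$. So the system lies within the framework of [1], and (B) applies to every reverse diffusion constructed there.

## VIII. Conclusion

Time reversal of a stationary system preserves forgetting in distribution, in the sense of (5). For triangular systems with positive densities, a bijective reverse model can also be chosen to forget pathwise. In general no choice of reverse model achieves this. In the family (3), (4) with large $N$, it is the more strongly contracting systems that have no stable reversal.

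Several questions remain.

- The models in Theorems 1 and 3 are only measurable, and the second is not bijective. It would be useful to know when smooth ones exist.
- We have not treated $|\lambda|=1/2$, or the range $\Lambda_-\le0\le\Lambda_+$, and we have not estimated how large $N$ must be.
- Our obstruction uses the fact that only one correction is available per step. Whether it has a counterpart for the continuous-time reversals of [2] is left open.

## Appendix

We prove Lemma 5. No constant here depends on $N$. For real $\alpha$, put
$$\psi(t)=\langle e^{i\alpha},c_N(t)\rangle=t\cos\alpha+N^{-1/2}\cos(N\theta(t)-\alpha).$$

**Lemma 7.** Let $L\ge1$ and $0<b\le1$. Then $[-L,L]$ is the union of a set of length at most $16bL^2$ and at most $6N$ intervals on which $|\psi''|\ge bN^{3/2}L^{-4}$.

*Proof.* Since $\theta''=-t(\theta')^2$,
$$\psi''=-\sqrt N\,(\theta')^2\sqrt{N^2+t^2}\,\cos\chi,\qquad\chi=N\theta-\alpha+\arctan(t/N).$$
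We have $d\chi/d\theta\ge N$, and the range of $\chi$ has length $(2N+1)\pi$. So $\{|\cos\chi|<b\}$ consists of at most $2N+3$ intervals, each of $\theta$-length at most $\pi b/N$. On $[-L,L]$ we have $\theta'\ge L^{-2}$, which gives both bounds. ∎

**Lemma 8.** Fix $\tau>0$ and let $g$ be the $N(m,\tau^2)$ density. For all $\xi\in\mathbb C$,
$$\Big|\int e^{i\langle\xi,c_N(t)\rangle}g(t)\,dt\Big|\le e^{-\tau^2(\operatorname{Re}\xi)^2/2}+C(1+m^2)(1+|\xi|)^{-1/18}.$$

*Proof.* We may assume $|\xi|\ge1$. Take $\alpha=\arg\xi$, so that the phase is $|\xi|\psi$. Put $A=|\xi|/\sqrt N$.

First suppose $|\xi|\le N^{3/4}$. The integrand is $g_1(t)\,g_2(N\theta(t))$, where
$$g_1(t)=g(t)e^{it\operatorname{Re}\xi},\qquad g_2(y)=e^{iA\cos(y-\alpha)}.$$
The mean of $g_2$ over a period contributes at most $|\int g_1|=e^{-\tau^2(\operatorname{Re}\xi)^2/2}$. The remainder of $g_2$ has a primitive bounded by $4\pi$. Integrating by parts, its contribution is at most
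$$\frac{4\pi}N\int\Big|\Big(\frac{g_1}{\theta'}\Big)'\Big|\,dt\le\frac{C(1+m^2)|\xi|}N\le C(1+m^2)|\xi|^{-1/3}.$$

Now suppose $|\xi|>N^{3/4}$, so that $A\ge|\xi|^{1/3}$. Van der Corput's lemma [18, Ch. VIII] says that if a real phase $\phi$ has $|\phi''|\ge B$ on an interval, then on that interval
$$\Big|\int ge^{i\phi}\Big|\le CB^{-1/2}\Big(\sup|g|+\int|g'|\Big).$$
Apply it on each interval of Lemma 7, and add the contributions of the exceptional set and of $|t|>L$. The total is at most
$$C\big[L^2(Ab)^{-1/2}+bL^2+(1+m^2)L^{-2}\big].$$
With $b=A^{-1/3}$ and $L^2=A^{1/6}$, this is at most $C(1+m^2)A^{-1/6}\le C(1+m^2)|\xi|^{-1/18}$. ∎

**Proof of Lemma 5.** (i) Take $e^{i\alpha}=ie$. Since $|c_N'|\le3\sqrt N$, the condition $S(t,e)\le\eta$ implies $|\psi'(t)|\le3\eta\sqrt N$. On each interval of Lemma 7, this confines $t$ to a set of length at most $6\eta L^4/(bN)$. The total length is at most $36\eta L^4/b+16bL^2$. Take $b=\sqrt\eta$.

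(ii) Since $u_{-1}$ is independent of $(t_{-1},z_0)$, the characteristic function of $x_0$ is
$$\hat p_N(\omega,\xi)=e^{-\sigma^2\omega^2/2}\,E\,e^{i\omega rt_{-1}+i\langle\xi,z_0\rangle}.$$
As $\lambda$ is nonreal, $\lambda^\nu$ is nonreal for some $\nu\in\{2,3\}$. Fix $n$, and condition on all $t_k$ with $k\le-1$ except $t_{-2-\nu j}$, $0\le j<2n$.

No two of the excepted times are adjacent. By the Markov property, the excepted variables are conditionally independent Gaussians of variance $\tau^2=(1-r^2)/(1+r^2)$. The mean $m_j$ of each is $r/(1+r^2)$ times the sum of its two neighbors.

In modulus, the conditional expectation is thus a product of $2n$ integrals of the kind in Lemma 8, at the frequencies $\xi_j=\bar\lambda^{1+\nu j}\xi$. Because $\lambda^\nu$ is nonreal,
$$|\xi|\le C_j\max(|\operatorname{Re}\xi_j|,|\operatorname{Re}\xi_{j+1}|).$$
Each factor has modulus at most one. So each consecutive pair of factors is bounded by
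$$C_j(1+m_j^2+m_{j+1}^2)(1+|\xi|)^{-1/18}.$$
Multiply $n$ disjoint pairs and take expectations. The $m_j$ are Gaussian, so for every $n$,
$$|\hat p_N(\omega,\xi)|\le C_n\,e^{-\sigma^2\omega^2/2}(1+|\xi|)^{-n/18}.$$
Fourier inversion gives smoothness and the uniform bounds.

Finally, $z_0$ differs from its value in the linear system by at most $N^{-1/2}/(1-|\lambda|)$. Hence $\hat p_N\to\hat p_\infty$ pointwise, and in $L^1$ by dominated convergence. Therefore $p_N\to p_\infty$ uniformly. ∎
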